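\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\BZI}{\operatorname{PBnI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wmin}{w_{\min}}

\title{\sc Sharp limit results for the Penrose-Banzhaf index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta$ be the maximum relative weight of a weighted game with positive weights and let $\Lambda$ be the ratio between its largest and its smallest weight. For simple majority we prove that the $\Vert\cdot\Vert_1$-distance between the Penrose-Banzhaf index and the relative weights is $O(\sqrt{\Delta}+\Delta\Lambda)$. Both terms are needed, so that the bound $O(\Delta\Lambda)$ conjectured by Kurz is false. Our bound holds for all relative quotas in $(0,1)$, with an absolute constant, once the weights are replaced by an explicit hyperbolic tangent transform. For each fixed quota, parametric examples show that it gives the worst-case order of the error.
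\end{abstract}

\section{Introduction}

Think of a cooperative in which $n$ members hold two votes each and another $n$ members hold one vote each. How much is the second vote worth? If influence is measured by the Penrose-Banzhaf index \cite{banzhaf,penrose} and decisions need a simple majority, then the ratio between the powers of the two kinds of members tends to $2$ as $n$ grows. If decisions need $85\%$ of the votes, then, as we will see, it tends to $8/5$. So a general limit result has to name the vector that power approaches, and it has to say for which weights the approximation is accurate.

Penrose \cite{penrose} suggested that, for simple majority, power is asymptotically proportional to weight. Lindner and Machover \cite{lm} proved this for a fixed finite set of integer weights, each with a non-vanishing share of the total. Lindner and Owen \cite{lo} gave counterexamples for other quotas; see \cite{victor} for recent work on distortions under supermajority rules. Kurz \cite{kurz} showed that a small maximum relative weight $\Delta$ is not sufficient even for simple majority. In his examples the ratio $\Lambda$ between the largest and the smallest weight is unbounded, and he conjectured an error bound of order $\Delta\Lambda$.

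Here we show that the correct order is $\sqrt{\Delta}+\Delta\Lambda$. The upper bound holds for arbitrary positive real weights and uniformly in the quota. For quotas other than $\tfrac12$, the approximating vector is proportional to a hyperbolic tangent of the weights. Matching lower bounds hold for each fixed quota. For bounded $\Lambda$ and a fixed quota we also bound the relative error for a single player, which removes the arithmetic and density assumptions of \cite{lm}.

Section~\ref{sec_prelim} fixes the notation and defines the approximating vector. Section~\ref{sec_results} states the results and compares them with earlier work. The longer proofs, together with the lemmas they need, are collected in an appendix.

\section{Preliminaries}\label{sec_prelim}

Let $N=\{1,\dots,n\}$ and write $x(S)=\sum_{j\in S}x_j$ for $x\in\mathbb{R}^n$ and $S\subseteq N$. In the \emph{weighted game} $v=[q;w]$ a coalition $S$ wins if $w(S)\ge q$ and loses otherwise. A \emph{$j$-swing} is a losing coalition that wins after player $j$ joins it. If $\eta_j$ counts the $j$-swings and $\eta=\sum_j\eta_j$, then $\BZI_j(v)=\eta_j/\eta$ is the (normalized) \emph{Penrose-Banzhaf index}.

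By $\W$ we denote the set of all vectors $w$, of any finite length, with positive entries and $\Vert w\Vert_1=1$. For $w\in\W$ with smallest entry $\wmin$, the \emph{maximum weight} is $\Delta(w)=\max_j w_j$ and the \emph{span} is $\Lambda(w)=\Delta(w)/\wmin$. For $q\in(0,1)$ there is a unique $\lambda\ge0$ with
\begin{equation}\label{eq_lambda}
  \sum_{j\in N}w_j\tanh(\lambda w_j/2)=|2q-1|,
\end{equation}
since the left hand side increases strictly from $0$ towards $1$. We define the \emph{transformed weights} by
$$
  T_j(q,w)=\frac{\tanh(\lambda w_j/2)}{\sum_{l\in N}\tanh(\lambda w_l/2)}\quad\text{for }q\ne\tfrac12,
  \qquad T(\tfrac12,w)=w.
$$
As $\tanh$ is increasing and concave on $[0,\infty)$, we have
\begin{equation}\label{eq_concave}
  1\le T_j/T_l\le w_j/w_l\quad\text{whenever }w_j\ge w_l.
\end{equation}

We write $x\lesssim y$ if $x\le Cy$ for a constant $C>0$, and $x\asymp y$ if $x\lesssim y\lesssim x$. All constants, including those in $O(\cdot)$, are absolute unless we say otherwise. For non-zero $x,y\in\mathbb{R}^n_{\ge0}$ the triangle inequality gives
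\begin{equation}\label{eq_normalize}
  \left\Vert \frac{x}{\Vert x\Vert_1}-\frac{y}{\Vert y\Vert_1}\right\Vert_1\le\frac{2\Vert x-y\Vert_1}{\Vert y\Vert_1}.
\end{equation}
We will use two classical inequalities.
\begin{itemize}
\item \emph{The Berry-Esseen inequality}, see \cite{shevtsova} for the constant. Let $Z$ be a sum of independent centered random variables of absolute value at most $s$, with $\operatorname{Var}Z=\omega^2>0$. For each interval $I$, the probability $\Pp(Z/\omega\in I)$ differs from the standard normal measure of $I$ by at most $2s/\omega$.
\item \emph{Esseen's concentration inequality}, see \cite[Chapter III]{petrov}. For each real random variable $Z$ and each interval $I$ of length $s>0$ we have $\Pp(Z\in I)\lesssim s\int_{-1/s}^{1/s}|\E e^{\ii tZ}|\,dt$.
\end{itemize}

\section{Approximation results}\label{sec_results}

We first recall what is known. The theorem of Lindner and Machover reads as follows.

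\begin{theorem}\label{thm_lm}(\cite[Theorem 3.6]{lm}, cf.\ \cite[Theorem 3]{kurz})
Let $w_1,w_2,\dots$ be non-negative integers, all but finitely many of which lie in a finite set $W$ of positive integers with greatest common divisor $1$. Suppose that, for each $a\in W$, the players of weight $a$ hold a share of $w_1+\dots+w_n$ that stays bounded away from zero for large $n$. If $w_j,w_l\in W$, then $\BZI_j/\BZI_l\to w_j/w_l$ in the games on the first $n$ players with relative quota $\tfrac12$.
\end{theorem}

Related estimates are known for threshold functions, where the numbers $\eta_j/2^{n-1}$ are called Chow parameters. A result of Matulef, O'Donnell, Rubinfeld, and Servedio \cite{mors}, in the form given in \cite[Equation (1)]{bdsv}, says that their squared Euclidean distance to a multiple of $w$ is $O\big((\Delta/\Vert w\Vert_2)^{1/2}\big)$. For $q=\tfrac12$ the Cauchy-Schwarz inequality turns this into a $\Vert\cdot\Vert_1$-error of $O\big(\Lambda^{1/2}(\Delta\Lambda)^{1/8}\big)$, which already gives convergence for bounded span. For a fixed $q\neq\tfrac12$ the Chow parameters are exponentially small in $1/\Delta$, so that such additive bounds give no information. In that range Keller and Klein \cite{kk} determined the largest Chow parameter up to a constant factor.

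Kurz \cite[Propositions 2 and 3]{kurz} gave games with $q=\tfrac12$ and $\Delta\to0$ in which power stays away from the weights. He conjectured \cite[Conjecture 1]{kurz} that
\begin{equation}\label{eq_conj}
  \Vert\BZI([\tfrac12;w])-w\Vert_1\le C\cdot\Delta(w)\Lambda(w)
\end{equation}
for some constant $C$ and all $w\in\W$. This fails for nearly equal weights.

\begin{proposition}\label{prop_counter}
Let $w\in\W$ be the relative weights of
$$
  v_k=[k(2k+1);\overbrace{k+1,\dots,k+1}^{2k},\overbrace{k,\dots,k}^{2k}],
$$
so that $v_k=[\tfrac12;w]$. For $k\to\infty$ we have $\Delta(w)\Lambda(w)\sim\frac1{4k}$ and $\Vert\BZI(v_k)-w\Vert_1\sim\frac1{\sqrt{2\pi k}}$.
\end{proposition}
\begin{proof}
A coalition wins iff it has more than $2k$ members, or exactly $2k$ members of which at least $k$ are heavy. So each swing leads to or from a coalition of size $2k$, and each such coalition accounts for exactly $2k$ swings. Thus $\eta=2k\binom{4k}{2k}$. In any weighted game with $w_j\ge w_l$ and $j\ne l$ we have
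\begin{equation}\label{eq_diff}
  \eta_j-\eta_l=2\cdot\#\{S\subseteq N\setminus\{j,l\}: S\cup\{j\}\text{ wins and }S\cup\{l\}\text{ loses}\}.
\end{equation}
For a heavy player $j$ and a light player $l$ this equals $2\binom{2k-1}{k-1}\binom{2k-1}{k}=\frac12\binom{2k}{k}^2$. Hence
$$
  \Vert\BZI(v_k)-w\Vert_1=\left|\frac{\binom{2k}{k}^2}{2\binom{4k}{2k}}-\frac1{2k+1}\right|,
$$
and Stirling's formula applies. Finally, $\Delta(w)\Lambda(w)=\frac{(k+1)^2}{2k^2(2k+1)}$.
\end{proof}

The extra vote of a heavy player is almost irrelevant for the weights, but it breaks ties, which causes an error of order $\sqrt\Delta$. Our main result says that this is the only term missing from (\ref{eq_conj}), and that the corrected bound holds for every quota.

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ such that for all $q\in(0,1)$ and all $w\in\W$ we have
$$
  \Vert\BZI([q;w])-T(q,w)\Vert_1\le C\left(\sqrt{\Delta(w)}+\Delta(w)\Lambda(w)\right).
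$$
In particular, this bound holds for $\Vert\BZI([\tfrac12;w])-w\Vert_1$.
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\end{proof}

So (\ref{eq_conj}) is true in the range $\Lambda\ge\Delta^{-1/2}$. Note that $q$ may be arbitrarily close to $0$ or $1$. We have not computed a numerical value for $C$. Both terms of the bound are attained at each quota.

\begin{proposition}\label{prop_lower}
For each $q\in(0,1)$ there are $c>0$ and $n_0\in\mathbb{N}$ with the following properties.
\begin{itemize}
\item[(i)] For each integer $a\ge n_0$ there is a $w\in\W$ with $\Delta(w)\le1/a$, $\Lambda(w)\le2$, and $\Vert\BZI([q;w])-T(q,w)\Vert_1\ge c/\sqrt a$.
\item[(ii)] For all integers $a\ge\ell\ge n_0$ with $a$ odd there is a $w\in\W$ with $\Delta(w)\le1/a$, $\Lambda(w)=\ell$, and $\Vert\BZI([q;w])-T(q,w)\Vert_1\ge c\ell/a$.
\end{itemize}
\end{proposition}
\begin{proof}
The examples are constructed in the appendix.
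\end{proof}

\begin{corollary}\label{cor_sharp}
Fix $q\in(0,1)$. For all $\delta\in(0,1]$ and $L\ge2$ we have
$$
  \sup_{w\in\W:\ \Delta(w)\le\delta,\ \Lambda(w)\le L}\Vert\BZI([q;w])-T(q,w)\Vert_1\asymp\min\{1,\sqrt\delta+\delta L\},
$$
where only the constant in the lower bound depends on $q$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm_main}, as the distance never exceeds $2$. Let $a$ be the least odd integer with $a\ge\max\{1/\delta,n_0\}$. Part (i) of Proposition~\ref{prop_lower} gives a lower bound of order $\sqrt\delta$, which suffices if $L<n_0$. Otherwise part (ii) with $\ell=\min\{a,\lfloor L\rfloor\}$ also gives a lower bound of order $\min\{1,\delta L\}$.
\end{proof}

Thus the error tends to zero uniformly over these classes of weights if and only if $\delta L\to0$.

\medskip

Theorem~\ref{thm_lm} concerns single players, and a $\Vert\cdot\Vert_1$-bound says little about players whose type has a tiny share of the total weight. For bounded span our method covers them too.

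\begin{theorem}\label{thm_single}
For all $q\in(0,1)$ and $L\ge1$ there is a constant $C(q,L)$ with the following property. If $w\in\W$ satisfies $\Lambda(w)\le L$ and exactly $k$ players have weight $w_j$, then
$$
  \left|\frac{\BZI_j([q;w])}{T_j(q,w)}-1\right|\le\frac{C(q,L)}{\sqrt k}.
$$
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\end{proof}

Players of weight zero can be deleted without affecting the others, so the case $q=\tfrac12$ contains Theorem~\ref{thm_lm}. The weights may now be real numbers that vary with $n$, as long as the span is bounded, and the multiplicities of the two weights under comparison may tend to infinity arbitrarily slowly. By Proposition~\ref{prop_counter} the exponent of $k$ cannot be improved.

\medskip

It remains to ask when the weights themselves are a good approximation for $q\ne\tfrac12$.

\begin{proposition}\label{prop_T}
Let $q\in(0,1)$, $w\in\W$ with $\Lambda(w)\le L$, and $u=(\tfrac1n,\dots,\tfrac1n)$. With constants depending only on $L$ we have $\Vert T(q,w)-w\Vert_1\asymp(2q-1)^2\,\Vert u-w\Vert_1$.
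\end{proposition}
\begin{proof}
We may assume $q\ne\tfrac12$. For $x\in\{T,u\}$ put $r_j=x_j/w_j$. Then $\sum_jw_jr_j=1$ and $r_j\in[1/L,L]$, see (\ref{eq_concave}). Thus
$$
  \Vert x-w\Vert_1=\sum_jw_j|r_j-1|\asymp\sum_{j,l}w_jw_l|r_j-r_l|\asymp\sum_{j,l}w_jw_l|\log(r_j/r_l)|.
$$
For $x=u$ we have $|\log(r_j/r_l)|=|\log(w_j/w_l)|$. The derivative of $-\log\big(\tanh(y/2)/y\big)$ with respect to $\log y$ is $1-y/\sinh y\asymp\min\{1,y\}^2$. For $\lambda\wmin\le y\le\lambda\Delta$, Equation~(\ref{eq_lambda}) gives $\min\{1,y\}\asymp|2q-1|$. So for $x=T$ we have $|\log(r_j/r_l)|\asymp(2q-1)^2|\log(w_j/w_l)|$.
\end{proof}

Together with Theorem~\ref{thm_main} this settles the case of bounded span. Along a sequence of such games with $n\to\infty$, we have $\Vert\BZI([q;w])-w\Vert_1\to0$ if and only if $(2q-1)^2\Vert u-w\Vert_1\to0$.

Finally we return to the example from the introduction. The existence, symmetry, and monotonicity of the following limit were stated, without a rigorous proof, in \cite[Proposition 4]{kurz}.

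\begin{corollary}
Let $q\in(0,1)$ and $w=(2,\dots,2,1,\dots,1)/(3n)$ with $n$ players of each type. If $t\in[0,1)$ solves $t+\frac{4t}{1+t^2}=3|2q-1|$, then
$$
  \lim_{n\to\infty}\frac{\BZI_1([q;w])}{\BZI_{2n}([q;w])}=\frac2{1+t^2}
  \quad\text{and}\quad
  \lim_{n\to\infty}\Vert\BZI([q;w])-w\Vert_1=\frac{4t^2}{3(3+t^2)}.
$$
\end{corollary}
\begin{proof}
With $t=\tanh(\lambda/(6n))$ the stated equation is (\ref{eq_lambda}), and $T_1/T_{2n}=2/(1+t^2)$. So the heavy players hold the share $2/(3+t^2)$ of $T$ and the share $2/3$ of $w$. Now apply Theorem~\ref{thm_single}.
\end{proof}

For $q=0.85$ we get $t=\tfrac12$, which gives the ratio $8/5$.

\appendix
\section*{Appendix}

The proof of Theorem~\ref{thm_main} starts with the exponential change of measure from large deviation theory, cf.\ \cite{br}. The resulting product measure is the maximum entropy distribution used for counting in \cite{bh}. We then group the players by the order of magnitude of their weights and apply Fourier smoothing, in the manner of Esseen, to each group at its own scale.

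Fix $q\in(0,1)$ and $w\in\W$, and abbreviate $\Delta=\Delta(w)$, $\Lambda=\Lambda(w)$, and $\bar q=\min\{q,1-q\}$. With $\lambda$ from (\ref{eq_lambda}) set
$$
  p_j=\frac1{1+e^{\lambda w_j}}\le\frac12,\qquad \nu_j=p_j(1-p_j),\qquad z_j=1-2p_j=\tanh(\lambda w_j/2),
$$
so that $\sum_jp_jw_j=\bar q$. Let $X_j\in\{0,1\}$ be independent with $\E X_j=p_j$, and put $\xi_j=X_j-p_j$ and $Y=\sum_jw_j\xi_j=\sum_jw_jX_j-\bar q$.

Let $\mathcal F=\{S:w(S)<\bar q\}$ if $q\le\frac12$ and $\mathcal F=\{S:w(S)\le\bar q\}$ if $q>\frac12$. These are the losing coalitions and the complements of the winning coalitions, respectively. In both cases
$$
  \eta_j=\#\{S\in\mathcal F:j\notin S\}-\#\{S\in\mathcal F:j\in S\}.
$$
Define $g(y)=e^{\lambda y}$ for $y<0$ and $g(y)=0$ for $y>0$, with $g(0)=0$ if $q\le\frac12$ and $g(0)=1$ otherwise. The probability that $\{j:X_j=1\}=S$ is proportional to $e^{-\lambda w(S)}$. After multiplication by $g(Y)$ it is therefore constant on $\mathcal F$ and zero elsewhere. So, with $G=\E g(Y)>0$, the vector $\beta$ given by
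\begin{equation}\label{eq_beta}
  \beta_j=\E[(1-2X_j)g(Y)]=Gz_j-2\E[\xi_jg(Y)]
\end{equation}
is a positive multiple of $\BZI([q;w])$.

We will use the parameters
$$
  \sigma_s^2=\sum_{j:\,w_j\le s}\nu_jw_j^2,\qquad \sigma=\sigma_\Delta,\qquad \rho=\frac1{1+\lambda\sigma},\qquad h=\min\{\Delta,1/\lambda\},
$$
where $1/0=\infty$, and $m=\sum_j\min\{1,w_j/h\}\ge1/\Delta$. Note that $p_j/2\le\nu_j\le e^{-\lambda w_j}$, and $\nu_j\asymp1$ if $w_j\le h$. The classes $A_s=\{j:s/2<w_j\le s\}$ satisfy
\begin{equation}\label{eq_class}
  \nu(A_s)\le4\sigma_s^2/s^2\qquad\text{and}\qquad\sum_{s:\,A_s\ne\emptyset}\Delta/s\le2\Lambda,
\end{equation}
where $s$ runs through any geometric progression with ratio $\frac12$.

For $U=\sum_ju_j\xi_j$ with all $|u_j|\le1$, let $\Pp_U$ be the \emph{tilted measure} with density $e^U/\E e^U$. Under $\Pp_U$ the $X_j$ remain independent. Their log-odds change by at most $1$, so their variances lie in $[\nu_j/e,e\nu_j]$. Differentiating $\theta\mapsto\log\E e^{\theta U}$ twice therefore gives
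\begin{equation}\label{eq_mgf}
  0\le\log\E e^U\le2\sum_ju_j^2\nu_j.
\end{equation}

Finally, let $\phi(t)=\E e^{\ii tY}$ and $D(t)=\big(\sum_j\nu_j|e^{\ii tw_j}-1|^2\big)^{1/2}$. From $|\E e^{\ii tw_j\xi_j}|^2=1-\nu_j|e^{\ii tw_j}-1|^2$ and $|e^{\ii x}-1|\ge|x|/2$ for $|x|\le1$ we get
\begin{equation}\label{eq_D}
  |\phi(t)|\le e^{-D(t)^2/2}\ \text{ for all }t,\qquad D(t)\ge\sigma_s|t|/2\ \text{ for }|t|\le1/s.
\end{equation}
The first lemma uses the subadditivity of $D$, an idea that goes back to Hal\'asz \cite{halasz}.

\begin{lemma}\label{lem_upper}
Let $\wmin\le s\le\Delta$. For each tilted measure $\Pp_U$ and each interval $I$ of length $s$ we have
$$
  \int_{\frac1{2\Delta}\le|t|\le\frac1s}e^{-D(t)^2/4}\,dt\lesssim\frac{\Delta}{\sigma\sigma_s}
  \qquad\text{and}\qquad
  \Pp_U(Y\in I)\lesssim\frac s\sigma\left(1+\frac\Delta{\sigma_s}\right).
$$
\end{lemma}
\begin{proof}
For $k\ge1$ let $J_k=[\frac k{2\Delta},\frac{k+1}{2\Delta}]\cap[0,\frac1s]$. If $J_k\ne\emptyset$, let $t_k$ minimize $D$ on $J_k$. For $t\in J_k$ the triangle inequality and (\ref{eq_D}) give
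$$
  2D(t)\ge D(t)+D(t_k)\ge D(t-t_k)\ge\sigma|t-t_k|/2.
$$
Hence $\int_{J_k}e^{-D^2/8}\lesssim1/\sigma$. Moreover, $e^{-D^2/8}\le\exp\big(-k^2\sigma_s^2/(128\Delta^2)\big)$ on $J_k$. Summing over $k\ge1$ and using that $D$ is even, we get the first claim. The range $|t|\le\frac1{2\Delta}$ contributes $O(1/\sigma)$ to $\int|\phi|$, so Esseen's inequality gives the second claim for $U=0$. The same argument applies to the variances under $\Pp_U$, which change $\sigma$ and $\sigma_s$ by bounded factors only.
\end{proof}

Next we bound $G$ from below. Call $s\in(0,\Delta]$ \emph{rich} if $\sigma_s^2\ge10^4s\Delta$. In that case $\sigma_s\ge100s$, and we put
$$
  H_s=1+\lambda s+\Delta^2/\sigma_s^2.
$$

\begin{lemma}\label{lem_G}
\begin{itemize}
\item[(a)] If $s$ is rich, then $\log(\rho/G)\lesssim H_s$.
\item[(b)] In any case, $\log(1/G)\lesssim\Lambda+\lambda\sigma$.
\end{itemize}
\end{lemma}
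\begin{proof}
We begin with a local estimate. Let $Z=\sum_{j\in A}w_j\xi_j$ have variance $\omega^2>0$, where $w_j\le b$ for all $j\in A$. We claim that
\begin{equation}\label{eq_local}
  \Pp(|Z-y|\le r)\gtrsim\min\{1,r/\omega\}\,e^{-Cy^2/\omega^2}\qquad\text{if }|y|\le\frac{\omega^2}{eb}\text{ and }r\ge5b.
\end{equation}
For $|\theta|\le1/b$, the derivative of the mean of $Z$ under $\Pp_{\theta Z}$ is its variance $\omega_\theta^2\in[\omega^2/e,e\omega^2]$. So this mean equals $y$ for some $\theta$ with $|\theta|\le e|y|/\omega^2\le1/b$. Consider the event $|Z-y|\le\min\{r,2\omega_\theta\}$. If $r\ge2\omega_\theta$, its $\Pp_{\theta Z}$-probability is at least $\frac34$ by Chebyshev's inequality. Otherwise it is at least $(0.47r-2b)/\omega_\theta\gtrsim r/\omega$ by the Berry-Esseen inequality. On this event
$$
  d\Pp/d\Pp_{\theta Z}\ge e^{-\theta Z}\ge e^{-|\theta|(|y|+2\omega_\theta)}\ge e^{-C(1+y^2/\omega^2)},
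$$
which proves (\ref{eq_local}).

(a) Write $Y=Y'+Y''$, where $Y'$ collects the players of weight at most $s$. Let $R=\sigma_s+\Delta$ and $|y|\le\sigma$. Then
$$
  \Pp(|Y''-y|\le18R)\gtrsim\sigma_s/\sigma.
$$
For $\sigma\le6R$ this follows from $\Pp(|Y''|\le2\sigma)\ge\frac34$. For $\sigma>6R$ we have $\operatorname{Var}Y''\ge\sigma^2/2\ge e\Delta\sigma$, and it follows from (\ref{eq_local}) with $b=\Delta$.

As $s$ is rich, $\sigma_s^2/s\ge100\max\{\sigma_s,\Delta\}\ge50R\ge18eR$. So, for each value of $Y''$ with $|Y''-y|\le18R$, we can apply (\ref{eq_local}) to $Y'$ with center $y-Y''$, $b=s$, and $r=5s$. This yields
$$
  \Pp(|Y-y|\le5s)\gtrsim\frac s\sigma\,e^{-C\Delta^2/\sigma_s^2}\qquad\text{for }|y|\le\sigma.
$$
Take $y=-11ks$ for $1\le k\le\lceil\rho\sigma/(22s)\rceil$, so that $|y|\le\rho\sigma/2+11s\le\sigma$. The intervals $[y-5s,y+5s]$ are disjoint and consist of negative numbers, and $g\ge e^{-1/2-16\lambda s}$ on them. Summing over $k$ gives (a).

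(b) We use a variant of the critical index of \cite{servedio}. Among the numbers $s=2^{-k}\Delta$ with $k\ge0$, let $s_0$ be the largest one with $\sigma_s\ge10s$, and let $s_0=0$ if there is none. Put $B=\{j:w_j>s_0\}$. For $s>s_0$ we have $p(A_s)\lesssim\min\{1,\sigma^2/s^2\}$ by (\ref{eq_class}). At most $1+\log_2\Lambda$ classes are non-empty, so
$$
  p(B)\lesssim\Lambda\qquad\text{and}\qquad\sum_{j\in B}p_jw_j\lesssim\sum_s\min\{s,\sigma^2/s\}\lesssim\sigma.
$$
With probability at least $e^{-2p(B)}$ we have $X_j=0$ for all $j\in B$. If $s_0>0$, then independently $-\sigma_{s_0}\le\sum_{j\notin B}w_j\xi_j<0$ with probability at least $0.34-0.2$, by the Berry-Esseen inequality. If $s_0=0$, then $B=N$. In both cases $-C\sigma\le Y<0$ with probability at least $e^{-C\Lambda}$, which gives (b).
\end{proof}

Put $d_j=\E[\xi_jg(Y)]/G$. Our first bound on these numbers comes from a form of the entropy inequality that underlies conditional limit theorems, cf.\ \cite{csiszar}.

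\begin{lemma}\label{lem_entropy}
Let $\lambda>0$ and $\emptyset\ne A\subseteq N$.
\begin{itemize}
\item[(a)] If $s$ is rich, then $\sum_{j\in A}|d_j|\lesssim\sqrt{\nu(A)H_s}+H_s$.
\item[(b)] In any case, $\sum_{j\in A}|d_j|\lesssim\nu(A)+\Lambda+\lambda\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U=\sum_{j\in A}\operatorname{sign}(d_j)\xi_j$ and $0<\theta\le1$. Jensen's inequality for the probability density $g(Y)/G$ and (\ref{eq_mgf}) give
$$
  \theta\sum_{j\in A}|d_j|\le\log\frac{\E[e^{\theta U}g(Y)]}G\le2\theta^2\nu(A)+\log\frac{\E_{\theta U}\,g(Y)}G.
$$
Taking $\theta=1$ and using $g\le1$ and Lemma~\ref{lem_G}(b), we get (b). For (a) we cut $(-\infty,0]$ into intervals of length $s$. By Lemma~\ref{lem_upper},
$$
  \E_{\theta U}\,g(Y)\lesssim\frac s\sigma\Big(1+\frac\Delta{\sigma_s}\Big)\sum_{k\ge0}e^{-\lambda ks}\le\frac{(1+\lambda s)(1+\Delta/\sigma_s)}{\lambda\sigma}.
$$
Since also $g\le1$, we have $\E_{\theta U}\,g(Y)\lesssim\rho(1+\lambda s)(1+\Delta/\sigma_s)$. With Lemma~\ref{lem_G}(a) this gives $\sum_{j\in A}|d_j|\lesssim\theta\nu(A)+H_s/\theta$. Now choose $\theta=\min\{1,\sqrt{H_s/\nu(A)}\}$.
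\end{proof}

For finer bounds we smooth $g$. Fix an even $C^\infty$ function $\chi\colon\mathbb{R}\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. The function $\Psi(x)=\frac1{2\pi}\int\chi(t)e^{\ii tx}\,dt$ is real, decreases rapidly, and has integral $1$. Put $g_s(y)=\int g(y-sx)\Psi(x)\,dx$. Then
\begin{equation}\label{eq_fourier}
  \E[\xi_jg_s(Y)]=\frac1{2\pi}\int\frac{\chi(st)}{\lambda-\ii t}\,\E[\xi_je^{\ii tY}]\,dt.
\end{equation}
For $\lambda>0$ this is Fourier inversion. For $\lambda=0$ we let the exponent in the definition of $g$ tend to $0$ while keeping the law of the $X_j$ fixed. Dominated convergence applies since $|\E[\xi_je^{\ii tY}]|\le|t|$.

We treat $g_\Delta$ and the remainders $r_j=\E[\xi_j(g-g_\Delta)(Y)]$ separately.

\begin{lemma}\label{lem_high}
\begin{itemize}
\item[(a)] For $\wmin\le s\le h$ and $\emptyset\ne A\subseteq N$ we have $\displaystyle\sum_{j\in A}|r_j|\lesssim\frac{\sqrt{|A|}}\sigma\Big(s+\frac{h\Delta}{\sigma_s}\Big)$.
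\item[(b)] If $\sigma_h\ge\Delta$, then $\displaystyle\sum_{j\in N}|r_j|\lesssim\frac h\sigma\big(\sqrt m+\Lambda\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) With $U=\sum_{j\in A}\operatorname{sign}(r_j)\xi_j$ we have
\begin{equation}\label{eq_split}
  \sum_{j\in A}|r_j|=\E[U(g-g_s)(Y)]+\E[U(g_s-g_\Delta)(Y)].
\end{equation}
Let $I_k=[ks,(k+1)s]$ for $k\in\mathbb{Z}$. For $y\in I_k$, the difference $|g(y)-g(y-sx)|$ is at most the variation of $g$ on $[(k-|x|)s,(k+1+|x|)s]$. The total variation of $g$ is at most $2$, so
$$
  \sum_k\sup_{I_k}|g-g_s|\lesssim\int(1+|x|)|\Psi(x)|\,dx\lesssim1.
$$
With $\theta=|A|^{-1/2}$ we have $|U|\le\sqrt{|A|}\,(e^{\theta U}+e^{-\theta U})$. Thus (\ref{eq_mgf}) and Lemma~\ref{lem_upper} give
$$
  \E\big[|U|\,\mathbf 1_{I_k}(Y)\big]\lesssim\sqrt{|A|}\,\big(\Pp_{\theta U}(Y\in I_k)+\Pp_{-\theta U}(Y\in I_k)\big)\lesssim\frac{\sqrt{|A|}}\sigma\Big(s+\frac{s\Delta}{\sigma_s}\Big).
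$$
As $s\le h$, this bounds the first term in (\ref{eq_split}).

For the second term we use $|\E[\xi_je^{\ii tw_j\xi_j}]|=\nu_j|e^{\ii tw_j}-1|$. The characteristic function of $Y-w_j\xi_j$ has modulus at most $e^{(1-D^2)/2}$. So the Cauchy-Schwarz inequality yields
$$
  |\E[Ue^{\ii tY}]|\le\sqrt{|A|}\,D(t)\,e^{(1-D(t)^2)/2}\lesssim\sqrt{|A|}\,e^{-D(t)^2/4}.
$$
The function $\chi(st)-\chi(\Delta t)$ vanishes unless $\frac1{2\Delta}\le|t|\le\frac1s$, and in this range $|\lambda-\ii t|\ge\frac1{2h}$. By (\ref{eq_fourier}) and Lemma~\ref{lem_upper} the second term is $O\big(\sqrt{|A|}\,h\Delta/(\sigma\sigma_s)\big)$.

(b) At most $m$ players have a weight above $h$. By (a) with $s=h$ they contribute $O(h\sqrt m/\sigma)$. The other players are partitioned into the classes $A_s$ with $s=2^{-k}h$, $k\ge0$. Here $|A_s|\le2hm/s$ by the definition of $m$, and $|A_s|\lesssim\sigma_s^2/s^2$ by (\ref{eq_class}). Applying (a) to each non-empty class at its own scale $s$, we get
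$$
  \sum_{j\in A_s}|r_j|\lesssim\frac1\sigma\Big(\sqrt{hms}+\frac{h\Delta}s\Big).
$$
Summing over $s$ with (\ref{eq_class}) gives the claim.
\end{proof}

\begin{lemma}\label{lem_low}
If $\sigma\ge2\Delta$, then there are real numbers $\kappa_0\asymp\rho^2/\sigma$ and $\kappa=\kappa_0+O(\rho\Delta/\sigma^2)$ such that
$$
  \E[\xi_jg_\Delta(Y)]=-\kappa\nu_jw_j+O(\rho\nu_jw_j^2/\sigma^2)\qquad\text{for all }j\in N.
$$
\end{lemma}
\begin{proof}
Let $|t|\le1/\Delta$. Then $|1+p_j(e^{\ii tw_j}-1)|\ge\frac12$ for all $j$, so that $\phi(t)\ne0$ and
\begin{equation}\label{eq_taylor}
  \E[\xi_je^{\ii tY}]=\frac{\nu_j(e^{\ii tw_j}-1)}{1+p_j(e^{\ii tw_j}-1)}\,\phi(t)=\nu_j\big(\ii tw_j+O(t^2w_j^2)\big)\phi(t).
\end{equation}
By (\ref{eq_D}) we have $|\phi(t)|\le e^{-\sigma^2t^2/8}$. Hence, for $k\in\{2,4\}$,
\begin{equation}\label{eq_moments}
  \int_{|t|\le1/\Delta}\frac{t^k\,|\phi(t)|}{|\lambda-\ii t|}\,dt\lesssim\min\Big\{\frac1{\sigma^k},\frac1{\lambda\sigma^{k+1}}\Big\}\lesssim\frac\rho{\sigma^k}.
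\end{equation}
Inserting (\ref{eq_taylor}) into (\ref{eq_fourier}) gives the stated expansion with
$$
  \kappa=\frac1{2\pi}\int\frac{-\ii t}{\lambda-\ii t}\,\chi(\Delta t)\phi(t)\,dt.
$$
This number is real, since $t\mapsto-t$ conjugates the integrand.

Multiplying (\ref{eq_taylor}) by $\ii w_j$ and summing over $j$ gives $\phi'(t)/\phi(t)=-\sigma^2t+O(\Delta\sigma^2t^2)$. Thus $\phi(t)=\exp\big(-\sigma^2t^2/2+O(\Delta\sigma^2|t|^3)\big)$, and in particular $\big|\phi-|\phi|\big|\lesssim\Delta\sigma^2|t|^3|\phi|$. By (\ref{eq_moments}), replacing $\phi$ by $|\phi|$ changes $\kappa$ by $O(\rho\Delta/\sigma^2)$. As $|\phi|$ is even, the result is
$$
  \kappa_0=\frac1{2\pi}\int\frac{t^2}{\lambda^2+t^2}\,\chi(\Delta t)|\phi(t)|\,dt\lesssim\min\Big\{\frac1\sigma,\frac1{\lambda^2\sigma^3}\Big\}\asymp\frac{\rho^2}\sigma.
$$
The matching lower bound comes from the range $|t|\le1/\sigma$, where $\chi(\Delta t)=1$ and $|\phi(t)|\gtrsim1$.
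\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $K\ge100$ be an absolute constant, to be fixed in Case 1. If $\sigma_h\ge K\Delta$, then $h$ is rich and $H_h\le3$. In that situation Lemma~\ref{lem_G}(a) gives $G\gtrsim\rho$, and Lemmas~\ref{lem_high}(b) and~\ref{lem_low} apply, all with constants that do not depend on $K$.

\medskip\noindent
\emph{Case 1: $\lambda\Delta\le1$.} Here $h=\Delta$, $m=1/\Delta$, and $\nu_j\asymp1$ for all $j$, so that $\wmin\lesssim\sigma^2\le\Delta$. If $\sigma<K\Delta$, then $\Delta\Lambda=\Delta^2/\wmin\gtrsim K^{-2}$ and the claim is trivial. So let $\sigma\ge K\Delta$.

Put $\tau_j=z_j/(2\lambda)$, or $\tau_j=w_j/4$ if $\lambda=0$. Then $\tau$ is a positive multiple of $T$, $\tau_j\asymp w_j$, and $|\nu_jw_j-\tau_j|\lesssim\lambda^2w_j^3\le\lambda w_j^2$. Since $|\kappa|\lesssim\rho/\sigma$ and $\lambda\rho\le1/\sigma$, Equation~(\ref{eq_beta}) and Lemma~\ref{lem_low} give
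\begin{equation}\label{eq_case1}
  \beta_j=\gamma\tau_j-2r_j+O(w_j^2/\sigma^2),\qquad\text{where }\gamma=2\lambda G+2\kappa.
\end{equation}
For some absolute constants $c,C>0$ we have
$$
  \gamma\sigma\ge c(\lambda\sigma\rho+\rho^2)-C/K=c(1-\rho+\rho^2)-C/K\ge\tfrac34c-C/K.
$$
We fix $K$ so large that $\gamma\sigma\ge c/2$. Then (\ref{eq_normalize}), (\ref{eq_case1}), and Lemma~\ref{lem_high}(b) yield
$$
  \Vert\BZI([q;w])-T\Vert_1\lesssim\sigma\Big(1+\sum_j|r_j|\Big)\lesssim\sigma+\sqrt\Delta+\Delta\Lambda\lesssim\sqrt\Delta+\Delta\Lambda.
$$

\medskip
In the two remaining cases $\lambda\Delta>1$, so that $h=1/\lambda$ and $\Vert z\Vert_1\asymp m$. We have $\beta_j=G(z_j-2d_j)$ and $m\ge1/\Delta$. By (\ref{eq_normalize}) it therefore suffices to show
\begin{equation}\label{eq_goal}
  \sum_j|d_j|\lesssim\sqrt m+\Lambda.
\end{equation}

\noindent
\emph{Case 2: $\lambda\Delta>1$ and $\sigma_h\ge K\Delta$.} Here $\rho\asymp h/\sigma\le\Delta/\sigma$, so that $|\kappa|\lesssim\rho\Delta/\sigma^2$. Since $\sum_j\nu_jw_j\le\sigma^2/\wmin$, Lemma~\ref{lem_low} gives $\sum_j|\E[\xi_jg_\Delta(Y)]|\lesssim\rho\Lambda$. Lemma~\ref{lem_high}(b) gives $\sum_j|r_j|\lesssim\rho(\sqrt m+\Lambda)$. Dividing by $G\gtrsim\rho$ we obtain (\ref{eq_goal}).

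\medskip\noindent
\emph{Case 3: $\lambda\Delta>1$ and $\sigma_h<K\Delta$.} From $x^2e^{-x}\le\min\{1,x\}$ for $x\ge0$ we get $\lambda\sigma\le\sqrt m$. Partition $N$ into the non-empty classes $A_s$ with $s=2^{-k}\Delta$, $k\ge0$.

If $s$ is not rich, then $\nu(A_s)\lesssim\Delta/s$ by (\ref{eq_class}). So the union $A$ of these classes has $\nu(A)\lesssim\Lambda$. By Lemma~\ref{lem_entropy}(b) it contributes $O(\Lambda+\sqrt m)$ to (\ref{eq_goal}).

If $s$ is rich, then $s\le\sigma$ and $H_s\le\lambda s+2\Delta/s$. Lemma~\ref{lem_entropy}(a) and (\ref{eq_class}) give
$$
  \sum_{j\in A_s}|d_j|\lesssim\sqrt{\nu(A_s)(1+\lambda s)}+\lambda s+\Delta/s.
$$
Summed over the rich classes, the last two terms give at most $2\lambda\sigma+2\Lambda$. For $s\le h$ the first term is $O(\sigma_h/s)=O(\Delta/s)$, which sums to $O(\Lambda)$. For $s>h$ we have $|A_s|\le2m$, so that $\nu(A_s)\le2me^{-\lambda s/2}$. These terms sum to at most
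$$
  \sqrt{2m}\sum_{s>1/\lambda}\sqrt{1+\lambda s}\;e^{-\lambda s/4}\lesssim\sqrt m.
$$
This proves (\ref{eq_goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_single}]
In this proof constants may depend on $q$ and $L$. From $\bar q=\sum_jp_jw_j\le e^{-\lambda\wmin}$ we get $\lambda\Delta\lesssim1$. Hence $\nu_j\asymp1$, $w_j\asymp T_j\asymp1/n$, and $\sigma\asymp n^{-1/2}$. For bounded $n$ the claim is trivial, so we may assume that $n$ is large and in particular that $\sigma\ge K\Delta$. Let $\emptyset\ne A\subseteq N$.

If $\lambda\Delta\le1$, then (\ref{eq_case1}) and Lemma~\ref{lem_high}(a) with $s=\Delta$ give $\sum_{l\in A}|\beta_l-\gamma\tau_l|\lesssim\sqrt{|A|/n}$, while $\gamma\tau_l\gtrsim n^{-1/2}$. If $\lambda\Delta>1$, then $z_l\asymp1$, and Lemma~\ref{lem_entropy}(a) with $s=\Delta$ gives $\sum_{l\in A}|d_l|\lesssim\sqrt{|A|}$.

In both cases $\beta_l=\gamma'T_l(1+\varepsilon_l)$ for some $\gamma'>0$, where $\sum_{l\in A}|\varepsilon_l|\lesssim\sqrt{|A|}$ for all $A$. Players of equal weight have the same $\varepsilon_l$, so $|\varepsilon_j|\lesssim k^{-1/2}$. Taking $A=N$ gives $|\sum_lT_l\varepsilon_l|\lesssim n^{-1/2}$. The claim follows from $\BZI_j/T_j=(1+\varepsilon_j)/(1+\sum_lT_l\varepsilon_l)$.
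\end{proof}

It remains to construct the examples. The first one adapts Proposition~\ref{prop_counter} to an arbitrary quota. The second one is a quantitative variant of the example in \cite[Proposition 3]{kurz}. We describe both by weights that are not normalized.

\begin{proof}[Proof of Proposition~\ref{prop_lower}]
(i) In this part constants may depend on $q$, and $a$ is large. Put $\varepsilon=a^{-2}$ and $b=\lceil4/q\rceil$. Take $a$ heavy players of weight $1+\varepsilon$, $a$ light players of weight $1-\varepsilon$, and $b$ extra players of weight $y$. Since $qb/2\ge2$, we can choose $y\in[1,\frac32]$ such that the quota $q(2a+by)$ is an even integer $2k$. Then $k=qa+O(1)$, $\Delta\le1/a$, and $\Lambda\le2$.

Let $j$ be heavy and $l$ be light. A coalition of $k-1$ other heavy and $k$ other light players wins together with $j$ and loses together with $l$. By (\ref{eq_diff}) and Stirling's formula,
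$$
  \eta_j-\eta_l\ge2\binom{a-1}{k-1}\binom{a-1}k\gtrsim\frac1{\sqrt a}\binom{2a}{2k}.
$$
Every swing contains $2k+O(1)$ of the heavy and light players, so $\eta\lesssim a\binom{2a}{2k}$. Thus $\BZI_j-\BZI_l\gtrsim a^{-3/2}$. On the other hand, $T_l\le1/a$ and (\ref{eq_concave}) give $0\le T_j-T_l\lesssim a^{-3}$. Summing over $a$ disjoint pairs $(j,l)$ proves (i).

(ii) Let $0<\varepsilon\le\bar q/8$ be a small number depending only on $q$, to be fixed below, and let $n_0$ be large in terms of $q$ and $\varepsilon$. Take $a$ large players of weight $\ell$ and $b$ small players of weight $1$. Then $\Delta\le1/a$, $\Lambda=\ell$, and the quota is $Q=q(a\ell+b)$. We choose the integer $b\in[\varepsilon\ell^2,2\varepsilon\ell^2]$ such that
\begin{equation}\label{eq_midway}
  \left|Q-\tfrac b2-(k+\tfrac12)\ell\right|\le1\quad\text{for some integer }k.
\end{equation}
For $q=\frac12$ every $b$ works, since $a$ is odd. For $q\ne\frac12$, the number $Q-b/2$ moves in steps of size $|q-\frac12|<1$ through a range longer than $\ell$ as $b$ varies, so a suitable $b$ exists.

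From (\ref{eq_midway}) and $\ell\le a$ we get $|k/a-q|\le\varepsilon+1/a\le\bar q/2$. With $M=2/\bar q$, this and the log-concavity of binomial coefficients give
$$
  \binom{a-1}k\ge\frac1M\binom ak\qquad\text{and}\qquad\binom a{k+d}\le M^{|d|}\binom ak\quad\text{for all }d\in\mathbb{Z}.
$$
A coalition of $k$ other large players and $r$ small players is a swing for a given large player whenever $|r-b/2|\le\ell/4$. By Chebyshev's inequality this covers a fraction of at least $1-8\varepsilon\ge\frac12$ of all sets of small players. Hence
$$
  \eta_{\rm large}\ge\frac{2^{b-1}}M\binom ak.
$$
A swing for a small player with $k+d$ large members has exactly $r=\lceil Q\rceil-1-(k+d)\ell$ small members. By (\ref{eq_midway}),
$$
  \left|r-\tfrac{b-1}2\right|\ge|d-\tfrac12|\,\ell-\tfrac32\ge(|d|+1)\ell/8.
$$
The standard estimate $\binom xr\lesssim2^xx^{-1/2}e^{-(r-x/2)^2/x}$ with $x=b-1$ now yields
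$$
  \frac{\ell\cdot\eta_{\rm small}}{\eta_{\rm large}}\lesssim\frac M{\sqrt\varepsilon}\sum_{d\in\mathbb{Z}}M^{|d|}\exp\Big(-\frac{(|d|+1)^2}{128\varepsilon}\Big).
$$
The right hand side tends to $0$ with $\varepsilon$, so we can fix $\varepsilon$ such that the left hand side is at most $\frac14$. Then the small players together have a Penrose-Banzhaf power of at most $b/(4a\ell)$. By (\ref{eq_concave}) and $b\le a\ell$, their share of $T$ is at least $b/(a\ell+b)\ge b/(2a\ell)$. Thus
$$
  \Vert\BZI([q;w])-T(q,w)\Vert_1\ge\frac b{4a\ell}\ge\frac{\varepsilon\ell}{4a}.\qedhere
$$
\end{proof}

\end{document}
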